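# The optimal stability exponent for the wavenumber of a planar obstacle of unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the wavenumber of a homogeneous penetrable obstacle of unknown shape from the full Robin-to-Dirichlet operator of the Helmholtz equation in a planar domain. The only a priori geometric assumption is that the obstacle contains a disc of given radius. For lossless media, and for media whose absorption is small enough in terms of $\varepsilon$, we construct two obstacles whose operators differ by at most $\varepsilon$ and whose wavenumbers differ by $|\log\varepsilon|^{-4}$, up to a power of $\log|\log\varepsilon|$. We also prove a matching stability estimate for wavenumbers in a compact set, uniformly in the absorption. The optimal uniform exponent is therefore $4$.

## 1 Introduction

### 1.1 Motivations

Bonnafont, Caubet, Grima and Tridon [4] reconstruct an obstacle together with its wavenumber from noisy boundary data. They prove in dimension three that the Robin-to-Dirichlet operator determines both unknowns. In their planar experiments, the recovery of the wavenumber is very sensitive to small changes of the shape. This raises a quantitative question: *how accurately can the wavenumber be found when the shape is unknown?* One might hope for a Hölder estimate, since the wavenumber is a single number carried by a whole region. We show that the rate is logarithmic, and we find its exponent.

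Planar identifiability is left open in [4], but it follows from the work of Bukhgeim [5] and of Blåsten, Imanuvilov and Yamamoto [3]. Logarithmic stability goes back to Alessandrini [1]. Planar estimates for the whole potential, under Sobolev or $C^2$ bounds, are given in [3, 15], and in [12] for impedance data. Better rates hold for finite-dimensional unknowns [2], and for low Fourier modes when the difference of the potentials is very regular [13].

The closest lower bounds are those of Mandache [14] for potentials and of Di Cristo and Rondi [8] for shapes. They count the elements of a large family of unknowns, and this does not show that one prescribed scalar is unstable. To our knowledge, the optimal rate for the wavenumber had not been determined.

Our examples start from the fact that dilating the core of an obstacle changes its wavenumber. We hide the dilation behind an oscillating annulus. Changes of variables are imitated by oscillating conductivities in [10]; here only a bounded zeroth-order coefficient is available. We build the annulus by the dressing method of Zakharov and Manakov [18], in the spirit of the transparent potentials of Grinevich and Novikov [11], and we analyse it by a scalar conjugation as in Deift and Zhou [7].

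The stability proof uses kernels that solve one equation in each of two variables. Such kernels are central to recent work on the anisotropic Calderón problem [16, 6]. Ours are assembled from Faddeev's Green functions at large frequency, which are also used for planar uniqueness in [9].

We state the results in Section 2 and prove them in Section 3.

### 1.2 Notations and setting of the inverse problem

**Notations.** Let $\mathcal D\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $\mathrm B(x,r)$ denote an open disc. As in [4], an obstacle $\mathcal O\subset\mathcal D$ is *admissible* if it is closed, has Lipschitz boundary, and $\mathcal D\setminus\mathcal O$ is connected. For $K>1$, set
$$\mathfrak K=\{k\in\mathbb C:\ K^{-1}\le\operatorname{Re}k\le K,\ 0\le\operatorname{Im}k\le K\},\qquad \mathcal Q=\{q\in L^\infty(\mathcal D):\ |q|\le2K^2,\ \operatorname{Im}q\ge0\}.$$
The positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$ or on the parameters $N,\vartheta$ introduced below.

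**Setting of the inverse problem.** The exterior wavenumber $k_2\in\mathfrak K$ is known. For $q\in\mathcal Q$, the operator $\Lambda_q:H^{-1/2}(\partial\mathcal D)\to H^{1/2}(\partial\mathcal D)$ maps $h$ to the trace of the solution of
$$\Delta u+qu=0\ \text{ in }\mathcal D,\qquad\partial_{\mathrm n}u-ik_2u=h\ \text{ on }\partial\mathcal D.$$
We write $\Lambda_{\mathcal O,k}$ when $q=k^2$ in $\mathcal O$ and $q=k_2^2$ elsewhere. The problem is to find $k$ from $\Lambda_{\mathcal O,k}$, known up to an error $\varepsilon$ in operator norm. Throughout, $L=\log(1/\varepsilon)$.

## 2 Main results

### 2.1 Instability of the wavenumber

**Theorem 2.1.** *Assume $\overline{\mathrm B}(0,r)\subset\mathcal D$, and let $k_1\ne k_2$ be positive real numbers. There is $\gamma>0$ such that the following holds for all small $\varepsilon$. There are admissible obstacles $\mathcal O_\pm\supset\mathrm B(0,r)$, bounded by smooth Jordan curves, and real wavenumbers $k_-=k_1$ and $k_+=k_1+o(1)$, such that*
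$$\|\Lambda_{\mathcal O_+,k_+}-\Lambda_{\mathcal O_-,k_-}\|<\varepsilon,\qquad|k_+-k_-|\ge L^{-4}(\log L)^{-\gamma}.$$
*If $k_1>k_2$, the same holds with $L^{-6}$ in place of $L^{-4}$ for star-shaped obstacles whose radial functions are trigonometric polynomials. Both statements persist if $i\varsigma$ is added to $k_2,k_+,k_-$, with $\varsigma>0$ small enough in terms of $\varepsilon$.*

The second statement concerns the Fourier parametrization used in [4]. The data used there are obtained by applying $\Lambda_{\mathcal O,k}$ to finitely many inputs. Hence, under bounded noise, no choice of cost functional can guarantee a Hölder rate for the wavenumber on these classes.

### 2.2 Matching stability estimate

**Theorem 2.2.** *There are $C,\varepsilon_0>0$, depending only on $\mathcal D,K,r$, with the following property. Let $k_2,k_a,k_b\in\mathfrak K$, and let $\mathcal O_a,\mathcal O_b\subset\mathcal D$ be measurable sets, each containing some disc of radius $r$. If $\|\Lambda_{\mathcal O_a,k_a}-\Lambda_{\mathcal O_b,k_b}\|\le\varepsilon<\varepsilon_0$, then*
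$$|k_a-k_b|\le C\,L^{-4}(\log L)^{10}.$$

The two discs need not meet, and no lower bound on the contrast is required. Together, the theorems give the rate for the absorbing media of [4].

**Corollary 2.3.** *Assume $\overline{\mathrm B}(0,r)\subset\mathcal D$. Let $\mathcal M(\varepsilon)$ be the supremum of $|k_a-k_b|$ over all $k_2,k_a,k_b\in\mathfrak K$ with positive imaginary parts, and all admissible $\mathcal O_a,\mathcal O_b$ that each contain a disc of radius $r$, such that $\|\Lambda_{\mathcal O_a,k_a}-\Lambda_{\mathcal O_b,k_b}\|\le\varepsilon$. For small $\varepsilon$,*
$$L^{-4}(\log L)^{-\gamma}\le\mathcal M(\varepsilon)\le CL^{-4}(\log L)^{10}.$$

**Remark 2.4.** The perimeters and the numbers of Fourier modes of our examples are not bounded as $\varepsilon\to0$. We do not prove that $4$ is optimal for a fixed positive absorption. For lossless star-shaped obstacles, we only locate the exponent in $[4,6]$.

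**Remark 2.5.** Without the inner disc there is no modulus of continuity at all. By Lemma 3.1 below, the data of a disc of contrast $k_1^2-k_2^2$ are a limit of the data of fine obstacles that fill half of it and have twice that contrast.

## 3 Proofs

### 3.1 Well-posedness of the forward problem

**Lemma 3.1.** *For $(q,k_2)\in\mathcal Q\times\mathfrak K$, the form*
$$\mathfrak a(u,\phi)=\int_{\mathcal D}(\nabla u\cdot\nabla\phi-qu\phi)-ik_2\int_{\partial\mathcal D}u\phi$$
*defines an isomorphism $H^1(\mathcal D)\to H^1(\mathcal D)'$. Its inverse is uniformly bounded, and is norm continuous in $(q,k_2)$ when $\mathcal Q$ has the weak-$*$ topology. If $(\Delta+q_a)u=(\Delta+q_b)w=0$ in $\mathcal D$, then*
$$\Big|\int_{\mathcal D}(q_a-q_b)uw\Big|\le C\|\Lambda_{q_a}-\Lambda_{q_b}\|\,\|u\|_{H^1}\|w\|_{H^1}.\tag{3.1}$$

*Proof.* The operator is Fredholm of index zero. If $u$ is in its kernel, then $\operatorname{Im}\mathfrak a(u,\bar u)=0$ shows that its trace vanishes. Its extension by zero solves the equation in $\mathbb R^2$, so $u=0$ by unique continuation.

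The products of two elements of the unit ball of $H^1$ form a relatively compact subset of $L^1$. This gives the norm continuity, and the uniform bound follows because $\mathcal Q\times\mathfrak K$ is compact. Finally, by symmetry of $\mathfrak a$, the integral in (3.1) equals $\langle h_w,(\Lambda_{q_a}-\Lambda_{q_b})h_u\rangle$, where $h_u,h_w$ are the Robin data. ∎

### 3.2 Two potentials that differ by a hidden translation

Fix $\mu>0$ and $0<t_0<1/5$. We work on the cylinder $(t,\varphi)\in[-1,1]\times\mathbb R/2\pi\mathbb Z$, and $\partial,\bar\partial$ refer to the variable $t+i\varphi$. For $\lambda\in\mathbb C^*$, set
$$\sigma(\lambda)=\tfrac12(\lambda-\mu/\lambda),\qquad\nu(\lambda)=\tfrac12(\lambda+\mu/\lambda),\qquad e_\lambda=e^{\sigma t+i\nu\varphi}.$$
On the universal cover, $(\Delta+\mu)e_\lambda=0$ and $e_{-\lambda}=1/e_\lambda$. We write $Y\lessapprox Z$ for $Y\le C(\log N)^CZ$.

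**Proposition 3.2.** *Let $N$ be a large integer, $0<\vartheta\le1$ and $\delta=\vartheta^2N^{-4}$. There are real $C^1$ functions $v_\pm$ on the cylinder with*
$$|v_\pm|+N^{-1}|\nabla v_\pm|\lessapprox\vartheta,\qquad v_\pm=O(e^{-cN})\ \text{ for }|t|\ge t_0.$$
*For $|\nu(\lambda)|\le N/2$, there are $C^2$ functions $m_\pm(\lambda)$ on the cylinder and numbers $a_\pm(\lambda)$, all of modulus at most $2$, such that:*

1. *$(\Delta+\mu+v_\pm)(e_\lambda m_\pm(\lambda))=0$;*
2. *up to $O(e^{-cN})$ in $C^2$, $m_\pm(\lambda)$ equals $1$ for $t\le-t_0$ and $a_\pm(\lambda)$ for $t\ge t_0$;*
3. *$a_+(\lambda)=e^{\delta\sigma(\lambda)}a_-(\lambda)+O(e^{-cN})$.*

*Proof.* Put $T=N\log N$, $\langle\zeta\rangle=1+|\zeta|/T$ and $\Sigma=\{|\operatorname{Re}\zeta|<N/2\}$. Let $s(w)=w(1-\mu/w^2)^{1/2}$, and write $s_1=s(N+\zeta)$, $s_2=s(N-\zeta)$. Vertical lines are oriented upwards. We call a holomorphic function *symmetric* if it is even and real on the real axis.

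**Step 1: the scattering data.** For $X$ holomorphic and decaying in $\Sigma$, define
$$\mathcal H_X(\nu)=\frac1{2\pi i}\int_{\operatorname{Re}w=N}\frac{X(w-N)}{s(w)}\Big(\frac1{w-\nu}+\frac1{w+\nu}\Big)dw,\qquad|\operatorname{Re}\nu|\neq N.$$
We first find a symmetric $h$ on $\Sigma$ such that
$$|h(\zeta)|\le C\frac{T^2}N\langle\zeta\rangle^{-16},\qquad\mathcal H_h(\nu)=1+O(e^{-N/3})\ \text{ for }|\nu|\le N/2.\tag{3.2}$$
On $|\operatorname{Re}w|\le2N$, set
$$\Theta_0(w)=1-\exp\Big(-\frac N{\cos(w/2N)}\Big),\qquad\Theta(w)=\sum_{n=1}^{18}(-1)^{n-1}\binom{18}n\Theta_0(w/n).$$
For $|\operatorname{Re}u|\le1$ we have $\operatorname{Re}(1/\cos u)\ge\cos1/\cosh(\operatorname{Im}u)$. Hence $|\Theta_0|\le\min(2,CNe^{-|\operatorname{Im}w|/2N})$ and $|\Theta|\le Ce^{-c|w|/T}$. Also $\Theta=1+O(e^{-N/3})$ for $|w|\le N$. By scaling on the imaginary axis and the choice of the coefficients, $\int w^j\Theta\,dw=0$ along vertical lines for $0\le j\le16$.

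For $\operatorname{Re}\nu\le3N/2$, let
$$g(\nu)=\frac1{2\pi i}\int_{\operatorname{Re}w=2N}\frac{w\Theta(w)}{w-\nu}\,dw.$$
Because the moments vanish, $\nu^{16}g(\nu)$ is the same integral with $w^{17}\Theta$ as numerator. So $|g(\nu)|\le CT^2N^{-1}\langle\nu\rangle^{-16}$. Cauchy's formula gives $g(\nu)-g(-\nu)=\nu\Theta(\nu)$ for $|\operatorname{Re}\nu|\le3N/2$.

Take $h(\zeta)=g(N+\zeta)+g(N-\zeta)$. Then
$$h(w-N)=w\Theta(w)+g(-w)+g(2N-w).$$
For $|\nu|\le N/2$, the last two terms contribute nothing to $\mathcal H_h(\nu)$, as one sees by closing the contour to the right. Since $w\Theta/s$ is even, what remains is its Cauchy integral around the strip $|\operatorname{Re}w|<N$. Contracting the contour gives
$$\mathcal H_h(\nu)=\frac1{2\pi i}\oint_{|w|=N}\frac{w\Theta(w)}{s(w)}\frac{dw}{w-\nu}.$$
With $1$ in place of $\Theta$, this integral equals $1$, by the residue at infinity. This proves (3.2).

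Let $\varrho(\zeta)=C_0T^2N^{-1}(1-\zeta^2/T^2)^{-8}$, with $C_0$ so large that $|h|\le|\varrho|$ on $\Sigma$. Define
$$X_\pm=\delta(\pm h/2-\varrho),\qquad a_\pm(\lambda)=\exp\big(\sigma(\lambda)\,\mathcal H_{X_\pm}(\nu(\lambda))\big).$$
Assertion 3 follows from (3.2), given the bound on $a_\pm$ proved in Step 5.

From now on we drop the sign. The function $X$ is symmetric, small and zero-free on $\Sigma$, and $X(0)<0$. So there is a symmetric $b$ on $\Sigma$ with
$$4s_1s_2b^2=1-e^X,\qquad|b|\lessapprox\vartheta N^{-5/2}\langle\zeta\rangle^{-8}.\tag{3.3}$$
We also use the symmetric phase $\Phi(\zeta)=(T^2-\zeta^2)^{1/2}/\log N$. It is real on $i\mathbb R$, and $|\Phi'|\le C/\log N$ on $\Sigma$.

**Step 2: the dressing equation.** Let $\ell(w)=w+s(w)$. Define four univalent maps on $\Sigma$, with disjoint images, by the following table. A dot denotes $d/d\zeta$.

| $j$ | $\lambda_j(\zeta)$ | $\sigma(\lambda_j)$ | $\nu(\lambda_j)$ | $\lambda_j/\dot\lambda_j$ |
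|---|---|---|---|---|
| 1 | $\ell(N+\zeta)$ | $s_1$ | $N+\zeta$ | $s_1$ |
| 2 | $-\mu/\ell(N+\zeta)$ | $s_1$ | $-N-\zeta$ | $-s_1$ |
| 3 | $\mu/\ell(N-\zeta)$ | $-s_2$ | $N-\zeta$ | $s_2$ |
| 4 | $-\ell(N-\zeta)$ | $-s_2$ | $-N+\zeta$ | $-s_2$ |

Note that $\lambda_{5-j}(-\zeta)=-\lambda_j(\zeta)$. Let $j\mapsto j'$ exchange $1\leftrightarrow3$ and $2\leftrightarrow4$. Let $j\mapsto j^*$ exchange $1\leftrightarrow2$ and $3\leftrightarrow4$. Put
$$c_1=-c_3=be^{i\Phi},\qquad c_2=-c_4=-be^{-i\Phi},\qquad f_j=c_j\,e_{\lambda_j}e_{\lambda_{j'}}.$$
Here $e_{\lambda_j}e_{\lambda_{j'}}=e^{(s_1-s_2)t\pm2iN\varphi}$ is periodic in $\varphi$, and $s_1-s_2=2\zeta+O(1/N)$. With $\nabla$ acting in $(t,\varphi)$, it follows that
$$|\nabla^kf_j|\le C_k(N+|\zeta|)^k|b|\exp\big(2t\operatorname{Re}\zeta+C|\operatorname{Re}\zeta|/\log N\big).\tag{3.4}$$

Let $\kappa(\lambda,\alpha)=(\lambda-\alpha)/(\lambda+\alpha)$, and consider the equation
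$$m(\lambda)=1+\mathcal Tm(\lambda),\qquad\mathcal Tm(\lambda)=\sum_{j=1}^4\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\kappa(\lambda,\lambda_j)\,f_j\,m(\lambda_{j'})\,d\zeta.\tag{3.5}$$
We solve it in the bounded continuous functions on $U=\mathbb C^*\setminus\bigcup_j\lambda_j(\{|\operatorname{Re}\zeta+1|<1\})$. Koebe's quarter theorem gives
$$|\lambda-\lambda_j(\zeta)|\ge\tfrac14|\dot\lambda_j(\zeta)|\quad\text{if }\lambda\notin\lambda_j(\mathrm B(\zeta,1)).\tag{3.6}$$
So $|\kappa(\lambda,\lambda_j(\zeta))|\le C(N+|\zeta|)$ for $\lambda\in U$ and $\operatorname{Re}\zeta=1$. By (3.3) and (3.4), $\|\nabla^k\mathcal T\|\lessapprox\vartheta N^{k-1/2}$ for $k\le3$. Hence (3.5) has a unique solution, and
$$|\nabla^k(m-1)|\lessapprox\vartheta N^{k-1/2}\quad\text{on }U,\qquad0\le k\le3.\tag{3.7}$$
Formula (3.5) extends $m$ holomorphically to the complement of the curves $\lambda_j(\{\operatorname{Re}\zeta=-1\})$.

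To derive the differential equation, write
$$\int\phi(\alpha,\beta)\,d\rho=\sum_j\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\phi(\lambda_j,\lambda_{j'})\,c_j\,d\zeta.$$
The measure $\rho$ does not depend on $(t,\varphi)$, and it changes sign when $\alpha$ and $\beta$ are exchanged. Let $\psi=e_\alpha e_\beta m(\beta)$ and $S=\int\psi\,d\rho$. By antisymmetry, $\int m(\alpha)\psi\,d\rho=0$. Insert (3.5) for $m(\alpha)$. The double integral vanishes because $\kappa$ is antisymmetric, and we obtain $S=0$.

Now let $P_\lambda=e_\lambda^{-1}(\Delta+\mu)e_\lambda=\Delta+2\lambda\bar\partial-2\mu\lambda^{-1}\partial$. We have $P_{-\alpha}\psi=e_\alpha e_\beta P_\beta m(\beta)$ and
$$\kappa(\lambda,\alpha)(P_\lambda-P_{-\alpha})=2(\lambda\bar\partial+\mu\lambda^{-1}\partial)-2(\alpha\bar\partial+\mu\alpha^{-1}\partial).$$
Apply $P_\lambda$ to (3.5) and use $S=0$. The function $n(\lambda)=P_\lambda m(\lambda)$ then satisfies
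$$n=-v+\mathcal Tn,\qquad v:=2\int(\alpha\bar\partial+\mu\alpha^{-1}\partial)\psi\,d\rho.\tag{3.8}$$
On the contours $n$ grows at most linearly in $\zeta$, so (3.8) shows that $n$ is bounded on $U$. By uniqueness, $n=-vm$. This is assertion 1.

The potential $v$ is real. Indeed, with $\lambda^*=-\mu/\bar\lambda$,
$$\overline{e_\lambda}=e_{\lambda^*},\quad\lambda_j(\zeta)^*=\lambda_{j^*}(\bar\zeta),\quad\overline{f_j(\zeta)}=-f_{j^*}(\bar\zeta),\quad\overline{\kappa(\lambda^*,\alpha)}=-\kappa(\lambda,\alpha^*).$$
Thus $\overline{m(\lambda^*)}$ also solves (3.5), and so it equals $m(\lambda)$. The zero-free function $e_\lambda m(\lambda)$ and its conjugate therefore solve the same equation, which forces $v=\bar v$.

**Step 3: the size of $v$.** Let $k\in\{0,1\}$, and split $m=1+(m-1)$ in the formula for $v$. By (3.3), (3.4) and (3.7), the second part contributes $\lessapprox\vartheta^2N^k$ to $\nabla^kv$. After the contour is moved to $\zeta=i\tau$, the first part is a sum of terms
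$$e^{\pm2iN\varphi}\int_{\mathbb R}A(i\tau)\,e^{i\phi(\tau)}d\tau,\qquad\phi(\tau)=2t\tau\pm\frac{(T^2+\tau^2)^{1/2}}{\log N}.$$
Here $A$ is holomorphic on $\Sigma$, with $|A|\lessapprox\vartheta N^{k-1/2}\langle\zeta\rangle^{-5}$. By Cauchy's estimate, $N|A'(i\tau)|$ obeys the same bound.

We use van der Corput's lemma [17, Chapter VIII, §1.2]:
$$\Big|\int_IAe^{i\phi}\Big|\le C\big(\inf_I|\phi''|\big)^{-1/2}\Big(\sup_I|A|+\int_I|A'|\Big).$$
On the dyadic intervals where $\langle\tau\rangle\asymp2^n$, we have $|\phi''|\ge c2^{-3n}/(T\log N)$. These intervals contribute $\lessapprox\vartheta N^k2^{3n/2+n-5n}$. Summing over $n\ge0$ gives $|\nabla^kv|\lessapprox\vartheta N^k$.

**Step 4: the region $t\le-t_0$.** If $|\nu(\lambda)|\le N/2$, we can move the contour in (3.5) to $\operatorname{Re}\zeta=N/4$ without meeting a pole. By (3.4) and (3.7), $m(\lambda)-1=O(e^{-cN})$ in $C^2$.

**Step 5: the region $t\ge t_0$.** Let $m_j^L(\zeta)$ and $m_j^R(\zeta)$ denote $m(\lambda_j(\zeta))$ to the left and to the right of $\operatorname{Re}\zeta=-1$. Moving the contour in (3.5) to the right continues $m^R_j$ to $\Sigma$. If the evaluation point is $\lambda_{5-j}(-\zeta)$ with $\operatorname{Re}\zeta>1$, the contour crosses a pole at $\zeta$. The residue of $\kappa$ there is $-2\lambda_j/\dot\lambda_j$. Hence
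$$m^L_{5-j}(-\zeta)=m^R_{5-j}(-\zeta)+r_j(\zeta)\,m^R_{j'}(\zeta),\qquad r_j=2f_j\lambda_j/\dot\lambda_j.\tag{3.9}$$
This also continues $m_j^L$ to $\Sigma$. For fixed $N$, all these functions are bounded on closed substrips, by (3.6).

The table and (3.3) give $r_j(\zeta)r_{j^*}(-\zeta)=4s_1s_2b^2=1-e^X$. Write (3.9) with $(j^*,-\zeta)$ in place of $(j,\zeta)$, and use it to eliminate $m^R_{j'}(\zeta)$. The result is
$$m^L_{5-j}(-\zeta)=e^{X(\zeta)}m^R_{5-j}(-\zeta)+r_j(\zeta)\,m^L_{j'}(\zeta).\tag{3.10}$$

Similarly, let $a_j^L$ and $a_j^R$ be the continuations of $a\circ\lambda_j$ from the left and from the right of $i\mathbb R$. The function $\mathcal H_X$ is even. At $\nu=N+\zeta$, its continuation from $|\operatorname{Re}\nu|<N$ exceeds its continuation from outside by $X(\zeta)/s_1$. Since $X$ is even, the table gives $a_j^L=e^Xa_j^R$ for all four $j$.

If $\pm\nu$ are at distance at least $cN$ from the contour, then $|w^2-\nu^2|\ge cN\max(|w|,|\nu|)$ on it. Hence $|\sigma\mathcal H_X|\le CN^{-1}\int|X|\,|dw|\lessapprox\delta N$. Moving the contour when necessary, we find that $a$ is uniformly $1+o(1)$, and so are $a^L_j$ and $a_j^R$ on $|\operatorname{Re}\zeta|\le N/4$.

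Define $\widetilde m=m_j^L/a_j^L$ on the bands $\lambda_j(\{|\operatorname{Re}\zeta|<N/4\})$, and $\widetilde m=m/a$ elsewhere. This function is bounded, and it is holomorphic off the curves $\Gamma_j=\lambda_j(\{\operatorname{Re}\zeta=N/4\})$. By (3.10), its jump (left minus right) across $\Gamma_{5-j}$ is
$$J(\lambda_{5-j}(-\zeta))=\frac{r_j(\zeta)\,m(\lambda_{j'}(\zeta))}{a^L_{5-j}(-\zeta)},\qquad\operatorname{Re}\zeta=-N/4.$$
Let
$$\mathcal C(\lambda)=\sum_j\frac1{2\pi i}\int_{\Gamma_j}\frac{J(\alpha)}{\alpha-\lambda}\,d\alpha.$$
The density is holomorphic near the lines and is $O(|\zeta|^{-7})$. We can therefore move the contours away from $\lambda$, and (3.6) shows that $\mathcal C$ is bounded.

So $\widetilde m-\mathcal C$ is bounded and holomorphic on $\mathbb C^*$, hence constant. As $\lambda\to+\infty$ along the reals, $m\to1+S=1$, $a\to1$ and $\mathcal C\to0$. The constant is therefore $1$, and
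$$m(\lambda)=a(\lambda)\,(1+\mathcal C(\lambda))\quad\text{for }|\nu(\lambda)|\le N/2.$$
For $t\ge t_0$, estimates (3.4), (3.6) and (3.7) give $\mathcal C(\lambda)=O(e^{-cN})$ in $C^2$. This completes assertion 2.

Finally, taking $\lambda=1$ in $v=-P_\lambda m(\lambda)/m(\lambda)$ shows that $v=O(e^{-cN})$ for $|t|\ge t_0$. ∎

### 3.3 Proof of the instability: Theorem 2.1

**Step 1: two potentials.** Choose $R>r$ with $\overline{\mathrm B}(0,R)\subset\mathcal D$. Choose $r_0\in(r,R)$ such that $\mu=r_0^2(k_1^2+k_2^2)/2$ is not the square of an integer. Write $x=r_0e^{t+i\varphi}$, so that $|x|^2\Delta_x=\partial_t^2+\partial_\varphi^2$.

Take $t_0$ so small that the annulus $|t|\le5t_0$ lies in $\{r<|x|<R\}$, and that $\mu/|x|^2$ lies strictly between $k_1^2$ and $k_2^2$ on it. Let $\chi(t)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-t_0,t_0]$ and supported in $(-2t_0,2t_0)$.

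Apply Proposition 3.2 with $\vartheta=(\log N)^{-\gamma_0}$, where $\gamma_0$ is so large that $\|v_\pm\|_\infty\to0$. Set
$$k_-=k_1,\qquad k_+=k_1e^{-\delta},\qquad t_-=-4t_0,\qquad t_+=-4t_0+\delta,$$
$$q_\pm=\begin{cases}k_\pm^2,&t<t_\pm,\\(\mu+\chi v_\pm)/|x|^2,&t_\pm<t<4t_0,\\k_2^2,&t>4t_0.\end{cases}$$
We claim that
$$\|\Lambda_{q_+}-\Lambda_{q_-}\|\le Ce^{-cN}.\tag{3.11}$$
Below we use Lemma 3.1, with a large fixed $K$, both on $\mathcal D$ and on the disc $\mathrm B'=\{t<3t_0\}$.

**Step 2: approximate solutions.** For an integer $n$ with $|n|\le N/2$, let $U_n(t)e^{in\varphi}$ be the solution that is regular at the origin for the potential $q_-$ with $v_-$ removed. For $|t|<4t_0$ it equals $\sum A_\lambda e_\lambda$, where the sum is over the two distinct roots of $\nu(\lambda)=n$. We normalize it by $\sum|A_\lambda|=1$.

When $v_\pm$ are removed, $|x|^2q_+$ is the translate of $|x|^2q_-$ by $\delta$ on $\{t<4t_0\}$. So $U_n(t-\delta)e^{in\varphi}$ is the corresponding solution for $q_+$. Its coefficients are $A_\lambda e^{-\delta\sigma(\lambda)}$.

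Let $y_n^\pm$ equal these two solutions for $t\le-2t_0$. For $-2t_0\le t\le3t_0$, replace each $e_\lambda$ in their expansions by
$$e_\lambda\big(\chi m_\pm(\lambda)+(1-\chi)\tilde a_\pm\big).$$
Here $\tilde a_\pm=1$ for $t<0$, while $\tilde a_-=a_-(\lambda)$ and $\tilde a_+=e^{\delta\sigma(\lambda)}a_-(\lambda)$ for $t>0$. By Proposition 3.2,
$$|(\Delta+q_\pm)y_n^\pm|\le Ce^{C|n|-cN}\ \text{ in }\mathrm B',\qquad y_n^+=y_n^-=\sum A_\lambda a_-(\lambda)e_\lambda\ \text{ for }t\ge2t_0.$$

The Robin datum of $y_n^-$ on $\partial\mathrm B'$ has the form $\iota_ne^{in\varphi}$. Since $|\sigma(\lambda)|=|n^2-\mu|^{1/2}\ge c$, the expansion on $-4t_0<t<-2t_0$ gives $\|y_n^-\|_{L^2(\mathrm B')}\ge ce^{-C|n|}$. Lemma 3.1 on $\mathrm B'$ then yields $|\iota_n|\ge ce^{-C|n|}$ for $|n|\le c_1N$, provided $c_1>0$ is small.

**Step 3: proof of (3.11).** Let $u$ be the solution for $q_-$ in $\mathcal D$ with a Robin datum of norm $1$. Then $\|u\|_{H^1}\le C$, and $u$ solves a fixed analytic elliptic equation in $2t_0<t<4t_0$. So the Fourier coefficients $h_n$ of its Robin datum on $\partial\mathrm B'$ satisfy $|h_n|\le Ce^{-c|n|}$.

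Put $y^\pm=\sum_{|n|\le c_1N}(h_n/\iota_n)y_n^\pm$. After decreasing $c_1$, we have $(\Delta+q_\pm)y^\pm=O(e^{-cN})$. By Lemma 3.1, $\|u-y^-\|_{H^1(\mathrm B')}\le Ce^{-cN}$.

The function $\tilde u=u+(y^+-y^-)$ equals $u$ outside $\mathrm B'$. Inside $\mathrm B'$,
$$(\Delta+q_+)\tilde u=(q_+-q_-)(u-y^-)+(\Delta+q_+)y^+-(\Delta+q_-)y^-,$$
which is $O(e^{-cN})$ in $L^2$. Outside $\mathrm B'$ we have $q_+=q_-$. Lemma 3.1 on $\mathcal D$ gives (3.11).

**Step 4: from potentials to obstacles.** For large $N$, we have $q_\pm=k_2^2+(k_\pm^2-k_2^2)\theta_\pm$ with $0\le\theta_\pm\le1$. Moreover $\theta_\pm=1$ near $\overline{\mathrm B}(0,r)$, and $\theta_\pm$ has compact support in $\mathrm B(0,R)$.

Such a function $\theta$ is a weak-$*$ limit of indicators of smooth Jordan domains containing $\mathrm B(0,r)$. To see this, take a slightly larger disc and a fine grid outside it. In each cell, place a square that fills approximately the proportion prescribed by $\theta$. Then join the pieces by a tree of thin corridors, and round the corners.

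By Lemma 3.1, the operators of these obstacles converge in norm to $\Lambda_{q_\pm}$. Take $N=\lceil C_1L\rceil$, with $C_1$ so large that the right side of (3.11) is below $\varepsilon/2$. Since $|k_+-k_-|\ge k_1\delta/2$, the first statement follows, with $\gamma=2\gamma_0+1$.

Now assume $k_1>k_2$, and take instead $\vartheta=N^{-1}(\log N)^{-\gamma_0}$. Then $v_\pm\to0$ in $C^1$, so $\theta_\pm$ is nonincreasing along each ray. Let $\{\cdot\}$ denote the fractional part. The sets $\{x:\theta_\pm(x)>\{j\varphi/2\pi\}\}$ are star-shaped, and their indicators converge weak-$*$ to $\theta_\pm$ as $j\to\infty$.

The radial functions of these sets take values in $[r_0e^{-4t_0},r_0e^{4t_0}]$. Their Fejér means take values in the same interval and converge in $L^1$. We may therefore use trigonometric polynomials. As $\delta=N^{-6}(\log N)^{-2\gamma_0}$, the second statement follows.

The last statement follows from the continuity in Lemma 3.1. ∎

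### 3.4 Proofs concerning stability

The auxiliary notation of Sections 3.2 and 3.3 is no longer used. Let $q_a,q_b\in\mathcal Q$ satisfy $\|\Lambda_{q_a}-\Lambda_{q_b}\|\le\varepsilon$, and extend $p=q_a-q_b$ by zero. Put $N=c_*L$, where $c_*>0$ is a small constant fixed below.

For functions of $(x,y)\in\mathcal D^2$, set
$$A=\Delta_x+q_a(x),\qquad B=\Delta_y+q_b(y),\qquad\beta(F)=\int_{\mathcal D}p(x)F(x,x)\,dx.$$
For $Y$ on $\mathcal D^2$, extended by zero, let $Y_z(y)=Y(y+z,y)$. Define
$$[Y]=\operatorname*{ess\,sup}_{z\in\mathbb R^2}e^{-N|z|/4}\|Y_z\|_{L^2},\qquad\mathcal N(F)=\sum_{|\alpha|\le2}N^{-|\alpha|}\big([\partial_y^\alpha AF]+[\partial_x^\alpha BF]\big).$$

**Proposition 3.3.** *For small $\varepsilon$ and every $F\in C^\infty(\mathbb R^4)$,*
$$|\beta(F)|\le e^{-N}\|F\|_{C^4(\overline{\mathcal D}^2)}+C\,\frac{\log^2N}{N^2}\big(1+N\|p\|_{H^{-1}(\mathbb R^2)}\big)\,\mathcal N(F).\tag{3.12}$$

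*Proof.* We correct $F$ into a solution of both equations, and then estimate the correction on the diagonal.

**Step 1: right inverses.** For $\omega\in\mathbb R^2$ with $|\omega|=N$, let $\Pi_\omega(\eta)=(i\eta+\omega)^2$, and let $E_\omega$ be the inverse Fourier transform of $1/\Pi_\omega$. Put $d(\eta)=1+\min_\pm|\eta\pm\omega^\perp|$. Then
$$|\Pi_\omega|=|\eta-\omega^\perp|\,|\eta+\omega^\perp|\asymp(d-1)(N+d).$$
Convolving with a Schwartz function gives
$$|\widehat{\psi E_\omega}|\le\frac{C_\psi}{d\,(N+d)},\qquad\psi\in C_c^\infty(\mathbb R^2).\tag{3.13}$$

Fix $\psi_0\in C_c^\infty$ equal to $1$ near $\overline{\mathcal D}-\overline{\mathcal D}$. Convolution with $e^{\omega\cdot x}\psi_0E_\omega$ defines a right inverse $G^0_\omega$ of $\Delta$ on $\mathcal D$. Let $\|\cdot\|_{s\to2}$ be the $L^s\to L^2$ norm, with the weight $e^{-\omega\cdot x}$ on both sides. By (3.13),
$$\|G_\omega^0\|_{2\to2}\le C/N,\qquad\|G^0_\omega\|_{1\to2}\le C\sqrt{\log N}/N.$$
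For large $N$, the operator $G_\omega=(1+G_\omega^0q_a)^{-1}G_\omega^0=G^0_\omega-G^0_\omega q_aG_\omega$ is thus a right inverse of $A$. It satisfies
$$\|G_\omega\|_{1\to2}\le C\frac{\sqrt{\log N}}N,\qquad\|G_\omega-G_\omega^0\|_{1\to2}\le C\frac{\sqrt{\log N}}{N^2},\qquad\|G_\omega\|_{L^2\to H^2}\le e^{CN}.\tag{3.14}$$
Let $H_\omega^0$ and $H_\omega$ be the analogous operators in the variable $y$, built from $-\omega$ and $q_b$.

**Step 2: the correction.** Let $\omega_1,\dots,\omega_4$ be the vectors $(\pm N,0)$ and $(0,\pm N)$. Choose a partition of unity $\chi_1,\dots,\chi_4$ in the variable $z=x-y$, with derivatives of order $k$ bounded by $C_kN^k$. We require $\chi_j$ to be supported where $|z|\le1/N$ or the angle between $z$ and $\omega_j$ is at most $\pi/3$.

For $i\ne j$, divide a shortest arc of the circle $|\omega|=N$ from $\omega_i$ to $\omega_j$ into equal steps of length between $1/2$ and $1$. Call the division points $\omega^0,\dots,\omega^n$, so that $n\le CN$. Then
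$$\omega\cdot z\ge N|z|/2-C\tag{3.15}$$
holds for $\omega=\omega_j$ on $\operatorname{supp}\chi_j$, and for every $\omega=\omega^l$ on $\operatorname{supp}(\chi_i\chi_j)$.

Write $G_j=G_{\omega_j}$ and $H_j=H_{\omega_j}$. Define $\mathcal P_{jj}=0$ and
$$\mathcal P_{ij}=\sum_{l=1}^n(G_{\omega^l}-G_{\omega^{l-1}})H_{\omega^l}.$$
Then $A\mathcal P_{ij}=0$ and $B\mathcal P_{ij}=G_j-G_i$.

Let $f=AF$, $g=BF$ and $e_j=B(\chi_jf)-A(\chi_jg)$. Since $A$ and $B$ commute, $\sum_je_j=0$. Set
$$R=\sum_j\Big(G_j(\chi_jf)+H_j(1-G_jA)(\chi_jg)\Big)-\sum_{i,j}\mathcal P_{ij}(\chi_ie_j).$$
Only the first terms survive under $A$, so $AR=f$. Moreover
$$BR=g+\sum_jG_je_j-\sum_{i,j}(G_j-G_i)(\chi_ie_j)=g.$$

The function $f$ is smooth in $y$, and $g$ is smooth in $x$. So (3.14) shows that $W=F-R$ lies in the Hilbert tensor product $H^2(\mathcal D)\otimes H^2(\mathcal D)$, with norm at most $e^{CN}\|F\|_{C^4}$. Since $AW=BW=0$, we have $W\in\mathcal S_a\otimes\mathcal S_b$, where $\mathcal S_a,\mathcal S_b\subset H^2(\mathcal D)$ are the two spaces of solutions.

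By (3.1), the form $(u,w)\mapsto\int puw$ has norm at most $C\varepsilon$ on $\mathcal S_a\times\mathcal S_b$. Its trace norm is at most $C$, because the embedding $H^2(\mathcal D)\to L^2(\mathcal D)$ is Hilbert–Schmidt. Its Hilbert–Schmidt norm is therefore at most $C\sqrt\varepsilon$. For $c_*$ small, this gives
$$|\beta(W)|\le C\sqrt\varepsilon\,e^{CN}\|F\|_{C^4}\le e^{-N}\|F\|_{C^4}.$$

**Step 3: the terms controlled by (3.14).** We have
$$[\chi_jf]+[\chi_jg]\le C\mathcal N(F),\qquad[A(\chi_jg)]+[\chi_ie_j]\le CN^2\mathcal N(F).$$
If (3.15) holds on the support of $Y$, then
$$\|e^{-\omega\cdot z}Y\|_{L^2(\mathcal D^2)}\le CN^{-1}[Y],\qquad\|e^{-\omega\cdot z}Y\|_{L^1(\mathcal D^2)}\le CN^{-2}[Y].$$

By (3.14), the weighted kernels of $G_\omega$ and $H_\omega$ have $L^2(\mathcal D^2)$ norm at most $C\sqrt{\log N}/N$. The Cauchy–Schwarz inequality gives
$$|\beta(G_\omega Y)|+|\beta(H_\omega Y)|\le CN^{-2}\sqrt{\log N}\,[Y].$$
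The Minkowski and Cauchy–Schwarz inequalities give
$$|\beta(G_\omega H_\omega Y)|\le C\|G_\omega\|_{1\to2}\|H_\omega\|_{1\to2}\|e^{-\omega\cdot z}Y\|_{L^1}\le CN^{-4}\log N\,[Y].$$
So the first sum in $R$ contributes at most $CN^{-2}\log N\,\mathcal N(F)$ to $\beta(R)$.

Let $\mathcal P^0_{ij}$ be defined like $\mathcal P_{ij}$, using $G^0$ and $H^0$. Consecutive weights are equivalent on $\mathcal D$. The difference $\mathcal P_{ij}-\mathcal P_{ij}^0$ consists of $O(N)$ products, each containing a factor $G-G^0$ or $H-H^0$. By (3.14), each product gains a factor $1/N$ in the last estimate. So this difference also contributes at most $CN^{-2}\log N\,\mathcal N(F)$.

**Step 4: the free terms.** Let $\omega=\omega^l$ and $\omega'=\omega^{l-1}$. On $\mathcal D$, the operator $G_\omega^0-G^0_{\omega'}$ is convolution with $e^{\omega\cdot x}\psi_0Z$, where
$$Z=E_\omega-e^{(\omega'-\omega)\cdot x}E_{\omega'}.$$
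The function $Z$ satisfies (3.13), and $(\nabla+\omega)^2Z=0$. Consequently
$$(\nabla+\omega)^2(\psi_0Z)=2(\nabla+\omega)\cdot(Z\nabla\psi_0)-Z\Delta\psi_0.$$
It follows that $|\Pi_\omega\widehat{\psi_0Z}|\le C/d$. Together with (3.13), this gives $|\widehat{\psi_0Z}|\le C/(Nd^2)$.

The restriction of $(G_\omega^0-G^0_{\omega'})H^0_\omega Y$ to the diagonal is
$$\int e^{-\omega\cdot z}\,(\Gamma_{l,z}*Y_z)\,dz,\qquad\Gamma_{l,z}(x)=(\psi_0Z)(x-z)\,(\psi_0E_{-\omega})(x).$$
In the plane, the convolution of $(1+|\eta|)^{-2}$ and $(1+|\eta|)^{-1}$ satisfies
$$\int\frac{d\eta}{(1+|\eta|)^2(1+|\xi-\eta|)}\le C\frac{\log(2+|\xi|)}{1+|\xi|}\le C\log N\Big(\frac1{1+|\xi|}+\frac1N\Big).$$
Hence, uniformly in $z$,
$$|\widehat{\Gamma_{l,z}}(\xi)|\le C\frac{\log N}{N^2}\sum_{k\in\{0,\pm2\}}\Big(\frac1{1+|\xi-k(\omega^l)^\perp|}+\frac1N\Big).$$
The $\omega^l$ are separated points of a circle. So the terms with $k=\pm2$ in parentheses have sum $O(\log N)$ over $l$. We obtain
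$$\sum_l|\widehat{\Gamma_{l,z}}(\xi)|\le C\frac{\log^2N}{N^2}\Big(1+\frac N{1+|\xi|}\Big).$$
Plancherel's theorem and (3.15) now give
$$|\beta(\mathcal P_{ij}^0Y)|\le C\frac{\log^2N}{N^4}\big(1+N\|p\|_{H^{-1}}\big)[Y],\qquad Y=\chi_ie_j.$$
Since $\beta(F)=\beta(W)+\beta(R)$, this proves (3.12). ∎

*Proof of Theorem 2.2.* Let $q_a,q_b$ be the potentials of the two obstacles. We apply (3.12) twice.

**Step 1: a weak estimate for $p$.** Let $M=N/\log^3N$, and let $p_M$ be the part of $p$ with frequencies $|\xi|\le M$. Put $\mathsf h=\|p_M\|_{H^{-1}}$, so that $\|p\|_{H^{-1}}\le\mathsf h+C/M$.

Take $F(x,y)=w(x)$ with $w=(1-\Delta)^{-1}\overline{p_M}$. Then
$$\beta(F)=\mathsf h^2,\qquad\mathcal N(F)\le C\|w\|_{H^2}\le CM\mathsf h,\qquad\|F\|_{C^4}\le CM^4\mathsf h.$$
So (3.12) gives
$$\mathsf h\le CM^4e^{-N}+C\frac{M\log^2N}{N^2}\Big(1+N\mathsf h+\frac NM\Big).$$
The coefficient of $\mathsf h$ on the right is $O(1/\log N)$, so that term can be absorbed. Hence $\|p\|_{H^{-1}}\le CN^{-1}\log^3N$, and (3.12) becomes
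$$|\beta(F)|\le e^{-N}\|F\|_{C^4}+C\tau_N\,\mathcal N(F),\qquad\tau_N=N^{-2}\log^5N.\tag{3.16}$$

**Step 2: a test function adapted to the obstacle.** Put $c_a=k_a^2-k_2^2$ and $c_b=k_b^2-k_2^2$. By symmetry, we may assume $|c_a|\ge|c_b|$. Let $\mathrm B(x_0,r)\subset\mathcal O_a$. Take a translate $w\in C_c^\infty(\mathrm B(x_0,r/2))$ of a fixed nonnegative function of integral $1$. Set $I=\int|p|w$.

On $\mathrm B(x_0,r)$, the function $p$ takes only the values $c_a$ and $c_a-c_b$. These satisfy $\operatorname{Re}\big(\bar c_a(c_a-c_b)\big)\ge0$ and $|c_a|\ge\frac12|c_a-c_b|$. Therefore
$$\Big|\int pw\Big|\ge\frac I{\sqrt2},\qquad I\ge\frac12|k_a^2-k_b^2|.\tag{3.17}$$

Let $\phi$ be the Newtonian potential solving $\Delta\phi=-\frac14\Delta w-k_a^2w$. The symmetric matrix $\Xi=(\Delta\phi)\mathrm{Id}-\nabla^2\phi$ is divergence free and has trace $\Delta\phi$. With $s=(x+y)/2$ and $z=x-y$, define
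$$F(x,y)=w(s)+\tfrac12\,z\cdot\Xi(s)z.$$
Then $\beta(F)=\int pw$ and $\|F\|_{C^4}\le C$. The two Laplacians are $\frac14\Delta_s\pm\nabla_s\cdot\nabla_z+\Delta_z$, so
$$\Delta_xF=\Delta_yF=-k_a^2w(s)+\tfrac18\,z\cdot\Delta\Xi(s)z.$$
Thus, apart from terms quadratic in $z$,
$$AF=(q_a(x)-k_a^2)\,w(s),\qquad BF=(q_a(y)-k_a^2)\,w(s)-p(y)w(s).$$
The quadratic terms contribute $O(N^{-2})$ to $\mathcal N(F)$. So do the two terms containing $q_a-k_a^2$, since they vanish for $|z|<r$.

For the remaining term, we use the inequality $|\nabla w|\le C\sqrt w$, which holds because $w\ge0$ has bounded second derivatives. It gives
$$w(s)\le C\big(\sqrt{w(y)}+|z|^2\big),\qquad|\nabla w(s)|\le C\big(\sqrt{w(y)}+|z|\big).$$
Since $\int|p|^2w\le CI$, we conclude that $\mathcal N(F)\le C(\sqrt I+N^{-2})$.

By (3.16) and (3.17),
$$I\le Ce^{-N}+C\tau_N\big(\sqrt I+N^{-2}\big).$$
Hence $I\le C\tau_N^2=CN^{-4}\log^{10}N$. Finally, $|k_a+k_b|\ge2/K$ and $N=c_*L$, so (3.17) gives the theorem. ∎

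## References

[1] G. Alessandrini. Stable determination of conductivity by boundary measurements. *Appl. Anal.* 27, 1988.

[2] G. Alessandrini and S. Vessella. Lipschitz stability for the inverse conductivity problem. *Adv. in Appl. Math.* 35, 2005.

[3] E. Blåsten, O. Yu. Imanuvilov, and M. Yamamoto. Stability and uniqueness for a two-dimensional inverse boundary value problem for less regular potentials. *Inverse Probl. Imaging* 9, 2015.

[4] T. Bonnafont, F. Caubet, N. Grima, and J. Tridon. Simultaneous reconstruction of an obstacle and its wavenumber for the Helmholtz equation: a robust optimization approach. arXiv:2611.21225.

[5] A. L. Bukhgeim. Recovering a potential from Cauchy data in the two-dimensional case. *J. Inverse Ill-Posed Probl.* 16, 2008.

[6] C. I. Cârstea, A. Feizmohammadi, K. Krupchyk, and G. Uhlmann. The anisotropic Calderón problem and its linearizations from local boundary measurements. arXiv:2612.32591.

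[7] P. Deift and X. Zhou. A steepest descent method for oscillatory Riemann–Hilbert problems. Asymptotics for the MKdV equation. *Ann. of Math.* 137, 1993.

[8] M. Di Cristo and L. Rondi. Examples of exponential instability for inverse inclusion and scattering problems. *Inverse Problems* 19, 2003.

[9] A. Feizmohammadi. The planar Calderón problem for $L^p$ potentials. arXiv:2609.28047.

[10] A. Greenleaf, Y. Kurylev, M. Lassas, and G. Uhlmann. Isotropic transformation optics: approximate acoustic and quantum cloaking. *New J. Phys.* 10, 2008.

[11] P. G. Grinevich and R. G. Novikov. Transparent potentials at fixed energy in dimension two. Fixed-energy dispersion relations for the fast decaying potentials. *Comm. Math. Phys.* 174, 1995.

[12] M. Isaev and R. G. Novikov. Stability estimates for determination of potential from the impedance boundary map. arXiv:1112.3728.

[13] T. Liimatainen, M. Salo, and W. Trad. Improved stability of low Fourier modes in inverse problems for potentials. arXiv:2608.20673.

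[14] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.

[15] R. G. Novikov and M. Santacesaria. A global stability estimate for the Gel'fand–Calderón inverse problem in two dimensions. arXiv:1008.4888.

[16] OpenAI. Smooth anisotropic uniqueness in the Calderón problem from one boundary patch. Preprint, github.com/openai/math, 2026.

[17] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[18] V. E. Zakharov and S. V. Manakov. Construction of higher-dimensional nonlinear integrable systems and of their solutions. *Funct. Anal. Appl.* 19, 1985.
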